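# Incremental general matching in deterministic almost-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that reads the edges of an unweighted general graph one at a time and stops at the first edge that creates a matching of a prescribed size. With $H=n+m+2$, its total time is $H\exp O((\log H)^{4/5}(\log\log H)^{1/5})$. The same method maintains an explicit $(1-\varepsilon)$-approximate maximum matching under insertions in $H^{1+o(1)}/\varepsilon$ total time. Almost-linear bounds of both kinds were known for bipartite graphs. We replace the alternating forest of Edmonds by a fractional one, in which every blossom holds a share of the exposed vertices in proportion to its size. A known circulation oracle moves these shares. The threshold bound extends to subgraphs with upper degree bounds.

## 1 Introduction

An alternating forest absorbs edge insertions cheaply until one of them creates an augmenting path. That augmentation can destroy the whole forest, because one exposed vertex may be the root of almost all of it. We show that when the matching is $k$ edges short of a target, the forest can be shared among the exposed vertices so that an augmentation costs about a $1/k$ fraction of a rebuild.

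**Theorem 1.1 (Thresholds under insertions).** *Let $H=n+m+2$ for an undirected graph on $n$ fixed vertices that receives $m$ edges one at a time. Given an integer $\tau$ in advance, a deterministic algorithm decides after every insertion whether the graph has a matching with $\tau$ edges, and returns one as soon as it does. Its total time is*

$$H\mathcal E=H\exp\Big(O\big((\log H)^{4/5}(\log\log(H+4))^{1/5}\big)\Big)=H^{1+o(1)}.\tag{1}$$

*The insertions may depend on earlier answers, and $m$ need not be known.*

Taking $\tau=n/2$ detects the first perfect matching. Write $\nu$ for the current maximum matching size and $\nu_*$ for its final value.

**Theorem 1.2 (Approximation under insertions).** *In the same model, an explicit matching can be maintained deterministically*

1. *with at least $\nu-a$ edges, for a given integer $a\ge0$, in total time $H\mathcal E\,(1+\nu_*/(a+1))$;*
2. *with at least $(1-\varepsilon)\nu$ edges, for a given $0<\varepsilon<1$, in total time $H\mathcal E/\varepsilon$.*

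For $\varepsilon<1/n$ the second matching is maximum. Replacing $1/\varepsilon$ by $1/\varepsilon^{1-c}$ for a constant $c>0$ would therefore refute the online matrix-vector conjecture, already on bipartite graphs [6, 11]. We prove nothing about edge weights or deletions.

The algorithm assigns inner vertices fractionally to factor-critical blocks and keeps a small part of every block unassigned. An edge between two blocks is resolved by a local flow. This flow either finds a blossom, in time almost linear in its new part, or gathers the unassigned mass needed for an augmentation. A region left without mass is cut out along a boundary of small flow and returned to the matched part of the graph. One potential pays for all these operations. Sections 2–6 analyze a phase, and Sections 7–8 derive the bounds in Table 1.

Table 1: Deterministic total times under edge insertions.

| Problem | Total work | Output |
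|---|---|---|
| Matching threshold | $H\mathcal E$ | First feasible prefix and a matching |
| Additive error $a$ | $H\mathcal E(1+\nu_*/(a+1))$ | A matching after every insertion |
| Relative error $\varepsilon$ | $H\mathcal E/\varepsilon$ | A matching after every insertion |
| Threshold with upper degree bounds | $H\mathcal E$ | First feasible prefix and a subgraph |

**Prior work.** Building on van den Brand, Liu and Sidford [3], Chen et al. [5] solved thresholded minimum-cost flow under insertions in almost-linear time. This gives the bipartite cases of Theorems 1.1 and 1.2 with a larger subpolynomial factor. For static general matching, OpenAI [14] gave a randomized almost-linear algorithm and Liu [13] a deterministic one. Li, Li and Zhang [12] obtained time $n^{2+o(1)}$ by another method. The incremental results of [13] concern flow and strong components.

For the general threshold problem, resuming the search of Edmonds [7] costs near-linear time per augmentation. Static recomputation while the gap exceeds $\sqrt m$ reduces the total to $\min\{mn,m^{3/2}\}H^{o(1)}$. We know of no better earlier bound. Grandoni et al. [10] maintain a $(1-\varepsilon)$-approximation in general graphs with exponential dependence on $1/\varepsilon$. See Blikstad and Kiss [2] for bipartite graphs and J. Chen [4] for recent approximate algorithms in general graphs.

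We take from [13] the clipped logarithm, the one-sided potential, and the outline of a matching phase that contracts factor-critical sets and prices circulations in an allocation graph. The static phase quoted there is not used. Clearing uses region growing [9], and the vertex sinks of Section 3 follow local flow algorithms such as [15].

We work on a word RAM. Loops are ignored and parallel edges are allowed. The *deficiency* of a graph is the number of vertices exposed by a maximum matching. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

## 2 Circulations and balanced states

Fix a power of two $N$ above an absolute constant and put $\lambda=\log_2N$ and $\delta=N^{-20}$. Until Section 7, $\mathcal E$ denotes a factor of the form in (1) with $N$ in place of $H$. Such factors are closed under products. All flow values lie on one dyadic grid with $O(\lambda)$ bits.

**Proposition 2.1 (Circulation oracle [13, Proposition 2.1 and Section 4.4]).** *Fix polynomial bounds in $N$ on the number of operations and the range of all data, and a tolerance $\omega\ge N^{-O(1)}$. There are a computable $E=\mathcal E$ and a deterministic data structure storing a directed multigraph with a value $f_e$ and a length $\ell_e>0$ on every arc. Arcs can be inserted, deleted, read and relabeled. Put*

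$$\rho=\max_v\frac{\sum_e\ell_ev_e}{\sum_e\ell_e|v_e|}$$

*over nonzero circulations, with $\rho=0$ if there are none. A query returns an implicit circulation $v$, the number $T=\sum_e\ell_ev_e$, and a bound $V\ge\sum_e\ell_e|v_e|$. If $\rho>0$, then $V>0$ and $T\ge\rho V/E$. A multiple $\mu v$ may then be added to $f$.*

*After each addition, the structure reports a set of arcs containing every $e$ whose value has moved by more than $\omega/\ell_e$ since it was last labeled or reported. The total number of reports is $O(E/\omega)\sum\mu V$. Each initial record, operation and report costs amortized time $\mathcal E$.*

This is the cited statement with prices equal to lengths, after the degree splitting of [13, Section 2]. The exponent in (1) comes from this oracle, whose construction [13] quotes from a companion manuscript. Any subpolynomial overhead gives $H^{1+o(1)}$ in our theorems. The first structure of this kind is due to Chen et al. [5].

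We also use the flow algorithm derived from the oracle in [13, Section 4]. It solves a maximum flow or bipartite matching instance with $j$ records and data of magnitude $N^{O(1)}$ in time $j\mathcal E$.

**Clipped logarithms.** For $0<\beta\le1/2$, let $\phi_\beta(s)=\log s$ for $s\ge\beta$, continued by its tangent at $\beta$ for $s<\beta$. Then

$$\phi_\beta(s)\le s-\frac{s_-}{2\beta}\quad\text{for all }s,\qquad \phi_\beta(s)\le-\frac{s_-}{\beta}\quad\text{for }s\le1.\tag{2}$$

Give each arc a weight $w_e\ge1$ and a floor $\beta_e$. The potential is $\sum_ew_e\phi_{\beta_e}(f_e)$ up to constants, and the *slope* of $e$ is $g_e=w_e/\max(f_e,\beta_e)$. A state is *balanced* if every circulation $v$ satisfies

$$\sum_eg_e(v_e)_+\le2\sum_eg_e(v_e)_-.\tag{3}$$

We often use the bound $g_e(v_e)_-\le w_e$, which holds whenever $(v_e)_-\le(f_e)_+$.

**Lemma 2.2 (Balancing).** *Suppose values, weights and inverse floors stay polynomially bounded. In amortized time $\mathcal E$, a step either certifies that the state is balanced or adds a circulation that raises the potential by at least $1/\mathcal E$. Arcs may be inserted, deleted or given new values between steps, at amortized cost $\mathcal E$ each. Every arc has an explicit anchor $\hat f_e$ with*

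$$|f_e-\hat f_e|\le\max(\hat f_e,\beta_e)/1000,\tag{4}$$

*and (4) remains true during a step for the anchors at its start.*

*Proof.* Put $\eta=1/(200E)$ and $\omega=\eta/20$. Let $\ell_e$ be the slope at the anchor, rounded within a factor $1\pm\eta/10$. Reset the anchor and length of each reported or edited arc.

Query the oracle. If $V>0$ and $T\ge\eta V$, add $\mu v$ for a power of two $\mu$ with $\eta/40\le\mu V\le\eta/20$. Throughout the step $\ell_e|f_e-\hat f_e|\le\eta/10$. Since $w_e\ge1$, this gives (4) and $|g_e-\ell_e|\le\eta\ell_e/4$. The potential gains at least $\mu(T-\eta V/4)\ge\eta^2/60$. There are $O(E)$ reports per step, amortized.

If the test fails, then $\rho\le\eta E<1/4$. A circulation violating (3) would have ratio above $1/4$, so the state is balanced. □

## 3 Local flows

Consider an acyclic digraph on $O(N)$ vertices with capacities $0\le u_e\le2$, a source $s$ and a sink $t$. No arc enters $s$, and the capacity leaving $s$ is at most three. Every vertex other than $t$ has at most four incident arcs, which can be listed on request.

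A *flow* is a real vector $z\le u$. Negative entries are allowed, so arcs have unlimited reverse capacity. The *value* is the net outflow at $s$, and a vertex *absorbs* its net inflow. A set $U$ is *closed* if $s\in U$, $t\notin U$, and no arc enters $U$.

**Lemma 3.1 (Local flow).** *For a power of two $\sigma\in[N^{-3},1/4]$, in time $\mathcal E/\sigma$ one can find either*

1. *a closed set of $O(1/\sigma)$ vertices with outgoing capacity less than $1.9$, or*
2. *a flow on $O(1/\sigma)$ arcs, of value at least $1.8$, in which each vertex other than $s,t$ absorbs between $0$ and $2\sigma$.*

*Proof.* Grow a set of expanded vertices, starting with $s$ and $z=0$. Each arc incident with an expanded vertex has the variable $u_e-z_e$, of weight one. Each unexpanded end of such an arc has a *gauge* of weight $\lambda$ recording what it absorbs. All floors are $\delta$. Conservation at the vertices makes these variables a flow with fixed balances, so Lemma 2.2 applies.

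After each step, inspect the gauges whose anchors changed. When an anchor reaches $\sigma$, delete that gauge and fix its current value as a permanent absorption. By (4), this value lies in $[\sigma/2,2\sigma]$, and no gauge ever exceeds $2\sigma$. If the vertex is not $t$, expand it. If it is $t$, start a new gauge there at zero. Stop at a balanced state.

Let $\xi$ be the total negative part of the variables. While $\xi\le1$, the value $F$ of $z$ is at most four and the permanent absorptions total at most five. Hence only $O(1/\sigma)$ variables are ever created. The arcs leaving a topological prefix carry total flow at least $-\xi$, so all variables are polynomially bounded.

Creating a variable costs $O(\lambda^2)$ potential, and deleting a gauge costs nothing. Thus the potential lies between $-O(\lambda^2/\sigma)$ and $O(\lambda^2/\sigma)-\xi/\delta$. This gives $\xi=O(\delta\lambda^2/\sigma)$, and by (4) a further step keeps $\xi\le1$. It also bounds the number of steps by $\mathcal E/\sigma$.

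At the end, give each known arc residual capacity $(u_e-z_e)_+$ and unlimited reverse capacity. Suppose a residual flow of value $1/20$ runs from $s$ to the vertices with gauges. It defines a circulation on the variables. The left side of (3) is then at least $\lambda/(40\sigma)$, while the right side is $O(1/\sigma)$. This is impossible for large $N$.

A minimum cut computation therefore finds a closed set of expanded vertices with residual capacity below $1/20$. The flow leaving it is at most $F$. If $F\le1.85$, this set gives the first outcome.

Otherwise keep the known arcs, and join each known vertex other than $s,t$ to $t$ by an ordinary arc of capacity $2\sigma$. The vector $z$ shows that every cut has capacity at least $F-\xi\ge1.8$. A maximum flow computation gives the second outcome. □

## 4 A fractional alternating forest

Sections 4–6 prove the following statement.

**Proposition 4.1 (Phase).** *Let $1\le k\le N$. A simple subcubic graph is given with a matching that exposes $D_0$ vertices. It receives edges between old vertices and isolated edges on new vertices, remaining simple and subcubic with at most $N$ vertices. Let $D^*$ be its current deficiency.*

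*After initialization and after every update, a deterministic algorithm reports an integer $D$ with $D^*\le D<D^*+k$. On request it builds a matching exposing $D$ vertices in time $N\mathcal E$. All other work so far takes time $N\mathcal E\,(1+(D_0-D^*)/k)$.*

Let $\theta$ be the largest power of two not exceeding $k/(\lambda^5N)$, and put

$$\Lambda=\lambda^4,\qquad P=\Lambda\lambda^2/\theta.$$

### 4.1 Blocks and variables

We partition the vertices into *blocks*, *inner* vertices and *paired* vertices. The paired vertices carry an explicit perfect matching. Each block induces a factor-critical graph, meaning that deleting any one vertex leaves a graph with a perfect matching. An edge between two distinct blocks is a *conflict*. Put

$$D=\text{number of blocks}-\text{number of inner vertices}.$$

A block $Z$ owns three kinds of real variables.

- A *tie* for each edge from $Z$ to an inner vertex.
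- A *probe* for each edge from $Z$ to a paired vertex.
- Exactly $(|Z|+1)/2$ *reserves*.

We maintain the equations

$$\sum_{\text{variables of }Z}f_e=1\quad\text{for each block }Z,\qquad\sum_{\text{ties at }a}f_e=1\quad\text{for each inner vertex }a.\tag{5}$$

Regard a tie as an arc from its block to its inner vertex, and the other variables as arcs to one common root. Adding a circulation preserves (5). The probes and reserves sum to $D$.

Initially the matched vertices are paired. Each exposed vertex is a block with one reserve of value one, and all probes are zero. Whenever an insertion or a change of the partition calls for a new tie or probe, it starts at zero unless stated otherwise. A new isolated edge joins the paired part.

### 4.2 The potential

Define

$$\Phi=\sum_{\text{ties and probes}}\phi_\delta(f_e)+\Lambda\sum_{\text{reserves}}\big(\phi_{\theta/\lambda^2}(f_e)-\log\theta\big).$$

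A reserve contributes zero at value $\theta$ and has slope at most $P$. Let $\xi$ be the total negative part of the ties and probes, and $\zeta$ that of the reserves. The ties sum to at most $N$, and so do the other variables. Applying (2) to every term gives

$$\Phi\le O(\Lambda\lambda N)-\frac{\xi}{3\delta}-\frac{P\zeta}{2}.\tag{6}$$

We assume for now that

$$\xi\le N^{-10}\qquad\text{and}\qquad|f_e|\le N^4\text{ for all }e.\tag{7}$$

Section 6 verifies this by induction. Under (7), creating a tie or probe with a nonnegative value, or deleting one, loses $O(\lambda)$ potential.

Two adjustments restore (5) when a tie or probe of value $x$ is deleted.

- If its block stays, *return* it by adding $x$ to a reserve of that block. The total loss is $O(\lambda)$.
- If its block leaves and its inner vertex stays, *divert* it by adding $x$ to a surviving tie at that vertex and subtracting $x$ from a reserve of the receiving block. The total loss is at most $Px_++O(\lambda)$.

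For $x<0$, deleting the term gains at least $x_-/\delta$. This pays for either adjustment, since no slope exceeds $1/\delta$.

### 4.3 The loop and its certificate

A reserve is *poor* if its anchor is below $\theta/16$. By (4), poor reserves have value below $\theta/15$, and the others have value above $\theta/17$. After initialization and after every update, repeat the following.

1. Take balancing steps until the state is balanced.
2. If a reserve is poor, clear a ball around it (Section 5.3).
3. Otherwise, if there is a conflict, resolve it (Section 5.2).
4. Otherwise, if a probe has anchor at least $2\theta$, grow along it (Section 5.1).
5. Otherwise, report $D$ and stop.

For a set $J$ of inner vertices, let $\Gamma(J)$ be the set of blocks adjacent to it.

**Lemma 4.2 (Surplus).** *If no reserve is poor, then $|\Gamma(J)|\ge|J|+1$ for every nonempty $J$, every block has at most $18/\theta$ reserves, and some matching exposes exactly $D$ vertices.*

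*Proof.* The variables of $\Gamma(J)$ sum to $|\Gamma(J)|$, and the ties at $J$ contribute $|J|$. The rest sum to at least $\theta/17-\xi>0$. The second assertion follows from (5) for one block. By Hall's theorem the inner vertices can be matched into distinct blocks. Factor-criticality completes every matched block and leaves one vertex exposed in each of the other $D$ blocks. □

**Lemma 4.3 (Certificate).** *When the loop stops, $D^*\le D<D^*+k$.*

*Proof.* The first inequality is Lemma 4.2. There are no conflicts, so a block without probes has only inner neighbors. Deleting the neighbors of a family of such blocks makes each of them an odd component. The family therefore exceeds its neighborhood in size by at most $D^*$.

By the deficiency form of Hall's theorem, all but at most $D^*$ blocks without probes can be matched to inner vertices. Augment this bipartite matching until it covers every inner vertex. It leaves $D$ blocks free, and at least $D-D^*$ of them have probes.

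Let $y$ be one on the matched ties and on one variable of each free block, and zero elsewhere. For that variable choose a probe if possible and a reserve otherwise. Then $y$ satisfies (5), so $v=y-f$ is a circulation. Since $y\ge0$, the right side of (3) is at most twice the total weight, hence at most $4\Lambda N$.

Each chosen probe has value below $3\theta$ and contributes at least $(1-3\theta)/(3\theta)\ge1/(4\theta)$ to the left side. Thus $D-D^*\le16\theta\Lambda N\le16k/\lambda<k$. □

## 5 Growing, resolving and clearing

### 5.1 Growing

Suppose a probe of value $q$ leads from a block $X$ to a paired vertex $a$ with mate $b$. When this rule applies, $q\ge\theta$. Also $q\le1$, because no reserve of $X$ is poor.

Make $a$ inner and make $\{b\}$ a block. The probe becomes a tie of value $q$. Give the tie on $ab$ value $1-q$ and the reserve of $\{b\}$ value $q$. Return the other probes ending at $a$ or $b$.

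This preserves (5) and $D$. The new reserve has nonnegative potential, so the loss is $O(\lambda)$. An edge insertion creates at most one variable and also loses $O(\lambda)$.

### 5.2 Resolving a conflict

Assume that no reserve is poor, and fix a conflict between blocks $X$ and $Y$. Call a set $J$ of inner vertices *tight* if

$$X,Y\in\Gamma(J)\qquad\text{and}\qquad|\Gamma(J)|=|J|+1.$$

**Lemma 5.1 (Blossom).** *If a tight set exists, there is a least one, $J_*$. It can be found from any tight set $J$ in time $|J|\mathcal E$. The union of $J_*$ and the blocks of $\Gamma(J_*)$ is factor-critical.*

*Proof.* For tight $J_1,J_2$, Lemma 4.2 applied to their union gives

$$|\Gamma(J_1)\cap\Gamma(J_2)|\le|J_1\cap J_2|+1.$$

The set on the left contains $X$ and $Y$, so $J_1\cap J_2$ is nonempty. A second application shows that this set equals $\Gamma(J_1\cap J_2)$ and that the intersection is tight.

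A maximum matching from $J$ into $\Gamma(J)\setminus\{X,Y\}$ misses exactly one vertex of $J$. The inner vertices reachable from it by alternating paths violate Hall's condition in this bipartite graph. By Lemma 4.2 they form a tight set. Every tight subset of $J$ contains the missed vertex and the mates of all its neighbors in this graph. The reachable set is therefore $J_*$.

Now delete a vertex of the union. If it lies in a block $Z$, Lemma 4.2 matches $J_*$ onto $\Gamma(J_*)\setminus\{Z\}$. If it is $a\in J_*$, use the conflict edge and match $J_*\setminus\{a\}$ onto $\Gamma(J_*)\setminus\{X,Y\}$. A violation of Hall's condition here would give a smaller tight set. In both cases the blocks complete the matching internally. □

**The local network.** A large block may take part in many small contractions, so the search must avoid scanning all its variables. Keep the variables of each block at the leaves of a balanced binary tree, directed away from its root. Join the leaf of a tie to its inner vertex, and join every other leaf to a sink $t$.

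Use the anchors to give these last arcs nonnegative capacities satisfying

$$0.98f_e-2\delta\le u_e\le0.99(f_e)_+\tag{8}$$

whenever no reserve is poor. For example, take $\frac{63}{64}\hat f_e$ if $\hat f_e\ge\delta$, and zero otherwise. Give each tree arc the sum of the capacities below it. A changed variable or anchor costs $O(\lambda)$ tree operations.

For the present conflict, identify the roots of $X$ and $Y$ to form $s$. Apply Lemma 3.1 with $\sigma=1/4,1/8,\dots$. Stop when it returns a closed set, or after the first call with $\sigma\le\theta/\lambda$.

**Lemma 5.2 (Test).** *A returned closed set yields a tight set. If a tight set exists, the test takes time $|J_*|\mathcal E$ whenever it returns a closed set, and it does return one if $|J_*|=1$.*

*Proof.* Let $U$ be a returned closed set, let $J$ be its inner vertices, and let $\mathcal T$ be the blocks whose roots it contains. Closedness gives $\Gamma(J)\subseteq\mathcal T$. The outgoing capacity is the sum of $u_e$ over the variables of $\mathcal T$ other than the ties at $J$. By (5) and (8), this is at least $0.98(|\mathcal T|-|J|)-o(1)$.

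Integrality now gives $|\mathcal T|\le|J|+1$. Since $X,Y\in\mathcal T$, the set $J$ is nonempty. Lemma 4.2 shows that $\Gamma(J)=\mathcal T$ and that $J$ is tight.

Conversely, $J_*$ and its ancestors in the network form a closed set with $O(\lambda|J_*|)$ vertices and outgoing capacity at most $1+o(1)$. A returned flow can have value $1.8$ only if $1/\sigma=O(\lambda|J_*|)$. This proves the time bound. For $|J_*|=1$ it excludes a flow at the last call, since $\theta\le\lambda^{-5}$. □

**Contraction.** If the test returns a closed set, find $J_*$ and replace it and $\Gamma(J_*)$ by one block. Delete the ties at $J_*$ and keep all other variables of these blocks. Their sum is $|\Gamma(J_*)|-|J_*|=1$. The new block has the prescribed number of reserves, and $D$ is unchanged. The potential loses $O(\lambda|J_*|)$.

Store the conflict, the child blocks, and the edges from $J_*$ to the children. To *open* a block with a prescribed vertex exposed, follow the proof of Lemma 5.1 down this hierarchy. A depth-first numbering locates the child containing a vertex. Each contraction needs one bipartite matching, so opening $Z$ takes time $|Z|\mathcal E$. This also makes Lemma 4.2 constructive in time $N\mathcal E$.

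**Augmentation.** Otherwise the last call returns a flow, with $\sigma=\Theta(\theta/\lambda)$. We match $X$ to $Y$ by the conflict edge, open both blocks at its ends, and make their vertices paired. The flow shows how to reassign their ties.

**Lemma 5.3 (Augmentation).** *This operation decreases $D$ by two. It can be carried out in time $\mathcal E/\theta$, restoring (5) and losing at most $P/4$ potential.*

*Proof.* Subtract from each variable the flow on the arc leaving its leaf. At each inner vertex, add the amount it absorbed back to one of its ties. This restores the equations at inner vertices. By (8), no tie or probe increases its negative part. Only $O(1/\sigma)$ of them change, each losing $O(\lambda)$ potential.

A block $Z\ne X,Y$ now has an excess, consisting of the absorptions in its tree and the amounts added back to its ties. There are $O(|Z|)$ such pieces, each at most $2\sigma$. Subtract the nonzero pieces from the reserves of $Z$ in cyclic order, so that each reserve pays $O(\sigma)$.

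A reserve of old value $h\ge\theta/17$ retains at least $0.01h-O(\sigma)\ge h/200$. This is above its floor, so it loses $O(\Lambda)$ potential. Only $O(1/\sigma)$ reserves change. The loss so far is $O(\Lambda\lambda/\theta)=o(P)$.

Lemma 4.2 gives $|X|+|Y|=O(1/\theta)$. The variables of these two blocks now sum to at most

$$2-1.8+O\big(\sigma(|X|+|Y|)\big)=0.2+o(1).$$

Each inner neighbor of $X$ or $Y$ has a neighbor outside $\{X,Y\}$. Otherwise it would be a tight singleton by Lemma 4.2, contrary to Lemma 5.2. We can therefore divert all ties of $X$ and $Y$, at a loss of $(0.2+o(1))P$.

Finally delete the probes and reserves of $X$ and $Y$. A reserve of value $h>0$ contributes at most $\Lambda h/\theta$, so the reserves lose $O(\Lambda/\theta)$. The deleted probes and the new probes into $X\cup Y$ lose $O(\lambda/\theta)$. Both quantities are $o(P)$. □

### 5.3 Clearing a ball

After an augmentation some blocks may no longer be able to keep their reserves. These blocks must be opened, since a later search may need to cross them in another direction.

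**Lemma 5.4 (Clearing).** *Suppose the state is balanced and some reserve is poor. One can dissolve a set of blocks and inner vertices, restoring (5), with the following effect. If the dissolved blocks have $r\ge1$ reserves, of total negative part $b$, then*

$$\Phi\text{ increases by at least }\Lambda r/2+Pb,\qquad D\text{ increases by at most }2b+O(\theta r/\lambda^3).$$

*The time is $r\mathcal E$.*

*Proof.* Consider the undirected graph of blocks and inner vertices whose edges are the ties, with the stored lengths $\ell_e$. The *volume* of a set of its nodes is the number of original vertices they contain. The *boundary* is the sum of $(f_e)_+$ over ties with exactly one end in the set.

Run Dijkstra's algorithm from the block of the poor reserve, and put $R=\Lambda/\theta$. Some ball of radius at most $R$ has

$$\text{boundary}\le\frac{8\log(4N)}{R}\cdot\text{volume}.\tag{9}$$

To see this, let $W(x)$ be one plus the sum over ties of the fraction of their length swept out up to radius $x$. A tie is swept while exactly one end is in the ball. Then $W$ is at most four times the volume. Its derivative is the sum of $1/\ell_e$ over the crossing ties, which is at least half the boundary. If (9) always failed, then $W(R)>4N$.

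Stop at the first ball satisfying (9). Add every inner vertex whose ties all end in the ball, which can only reduce the boundary. Every inner vertex in the ball is adjacent to one of its blocks. If these blocks have $r$ reserves, the volume is $O(r)$. The boundary is therefore

$$B=O(\lambda r/R)=O(\theta r/\lambda^3).$$

We next show that all $r$ reserves are small. The poor reserve has slope at least $15\Lambda/\theta$. Let $g$ be the slope of another reserve in the ball. Transfer one unit from that reserve to the poor one along a shortest path of ties. The slopes on this path sum to at most $2R$, so (3) gives

$$15\Lambda/\theta\le2(g+2R).$$

Hence $g\ge4\Lambda/\theta$, and the reserve has value $h\le\theta/4$. Its potential is at most $-\Lambda-Ph_-$. Deleting all reserves in the ball gains at least $\Lambda r+Pb$.

Delete the internal ties and the probes of the ball. Return each crossing tie whose block is outside, and divert each one whose inner vertex is outside. Every remaining inner vertex has a surviving tie. These changes lose $PB+O(\lambda r)=O(\lambda^3r)$.

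Compute a maximum bipartite matching between the inner vertices and the blocks of the ball. Open all these blocks accordingly. The covered vertices become paired, and each exposed vertex becomes a block with one reserve of value one. The new reserves have nonnegative potential, and the new ties and probes lose $O(\lambda r)$. Since $\Lambda=\lambda^4$, the bound on $\Phi$ follows.

Let $J$ be any set of inner vertices in the ball. Summing the old equations (5) shows that $|J|$ exceeds the number of its neighboring blocks in the ball by at most $B+b+\xi$. At most that many inner vertices are left unmatched. The increase in $D$ is exactly twice their number. Finally $\xi\le\theta/\lambda^3$ by (7), which gives the bound on $D$. □

## 6 Cost of a phase

We prove Proposition 4.1. At any point of the run, let $S$ count the balancing steps that changed $f$, and let $p$ count the augmentations. Let $r$ be the number of reserves cleared so far, and let $b$ be their total negative part at the times of clearing.

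Every reserve ever created is still present, has been cleared, or was deleted by an augmentation. By Lemma 4.2 their number is at most

$$N+r+36p/\theta.\tag{10}$$

Each growth creates one reserve and one inner vertex. Thus (10) bounds both the number of growths and the sum of $|J_*|$ over all contractions.

Initially $\Phi\ge-O(\lambda N)$. Insertions, growths and contractions together lose $O(\lambda)$ times (10). Adding the changes from Lemmas 2.2, 5.3 and 5.4 gives

$$\Phi\ge\frac S{\mathcal E}+\frac{\Lambda r}3+Pb-\frac{Pp}3-O(\lambda N).\tag{11}$$

Comparison with (6) yields

$$b\le\frac p3+O\Big(\frac{\theta N}\lambda\Big),\qquad r\le\frac{\lambda^2p}\theta+O(\lambda N),\qquad S\le\mathcal E\Big(N+\frac p\theta\Big).\tag{12}$$

**Net progress.** Clearing can increase $D$, but it cannot cancel the progress of the augmentations. By (12) and the choice of $\theta$,

$$D\le D_0-2p+2b+O(\theta r/\lambda^3)\le D_0-\frac{4p}3+O\Big(\frac{p+\theta N}{\lambda}\Big)\le D_0-p+k.$$

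Immediately before an augmentation no reserve is poor, so $D\ge D^*$ by Lemma 4.2. The deficiency never increases. Consequently

$$p\le D_0-D^*+k+1.\tag{13}$$

**Numerical range.** These estimates hold after any step or rule that starts from a state satisfying (7). By (13), $p\le3N$, so (11) gives $\Phi\ge-N^3$. Inequality (6) depends only on (5). It therefore gives $\xi=O(N^{-17})$ and $\zeta\le N^3$. Equation (5) then bounds every positive value by $1+\xi+\zeta$. Thus (7) holds again, completing the induction.

**Total work.** A growth costs $\mathcal E$, a contraction $|J_*|\mathcal E$, and an augmentation $\mathcal E/\theta$. Clearing costs $\mathcal E$ per reserve. Queues hold the conflicts, poor reserves and eligible probes. They are updated when a vertex changes type, an edge arrives or an anchor changes. Stale entries are discarded when examined.

At a contraction, retain the identity of the largest child. Move the vertices and variables of the other children to it, both in the oracle and in the binary trees. A vertex moves $O(\lambda)$ times before it leaves the blocks. Charging each such stay to a reserve bounds this work by $\mathcal E$ times (10).

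By (12) and (13), the total time is

$$\mathcal E\Big(N+\frac p\theta\Big)=N\mathcal E\Big(1+\frac{D_0-D^*}k\Big).$$

This also supplies the polynomial operation bound required by Proposition 2.1. Lemma 4.3 proves the reported inequalities, and opening the blocks supplies the matching. □

## 7 Thresholds and approximation

**Reducing degrees.** We use the odd-path reduction of [13, Lemma 3.1]. Replace each vertex of degree $d\ge1$ by a path on $2d-1$ vertices, and attach its edges at distinct odd positions. Keep isolated vertices. The result is simple and subcubic and has the same deficiency. Matchings convert in both directions in linear time without increasing the number of exposed vertices.

The reduction can be maintained under insertions. A new edge end at a nonisolated vertex adds an isolated edge and joins it to the end of that vertex's path. These are updates allowed by Proposition 4.1.

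Start a phase with parameter $k$ from a matching of $s_0$ original edges. After every insertion it reports a size $s=(n-D)/2$ with

$$s\le\nu\le s+k-1.\tag{14}$$

It can produce a matching of size $s$ in time $H\mathcal E$. Its other work is $H\mathcal E(1+(\nu-s_0)/k)$.

If the reduced graph outgrows $N$, double $N$ and restart the phase from its initial matching. The $O(\log H)$ restarts are absorbed by $\mathcal E$.

**Proof of Theorem 1.1.** We may assume $1\le\tau\le n/2$. Begin with the empty matching. From a matching of size $s_0<\tau$, run a phase with $k=\lceil(\tau-s_0)/2\rceil$. As long as $s<s_0+k$, inequality (14) gives

$$\nu\le s_0+2k-2<\tau,$$

so the answer is negative. When $s\ge s_0+k$, extract the matching. Return it if it has $\tau$ edges. Otherwise start the next phase on the same graph before answering.

Each phase at least halves the distance to the target, so there are $O(\log H)$ phases. An insertion raises $\nu$ by at most one, and we stop when $\nu=\tau$. Hence $\nu-s_0\le2k$ throughout every phase, and each costs $H\mathcal E$. □

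**Proof of Theorem 1.2.** For additive error we may assume $a\le n$. Run one phase with $k=\lfloor a/2\rfloor+1$. Keep a published matching, and replace it whenever $s$ exceeds its size by at least $k$. By (14), its error is at most $2k-2\le a$. There are at most $\nu_*/k$ replacements, giving the first bound.

For relative error, publish the first edge. While the published size lies in $[2^i,2^{i+1})$, use the same procedure with $a=\lfloor\varepsilon2^i\rfloor$. Restart from the published matching whenever $i$ changes. The error is at most $\varepsilon\nu$. During such a phase $\nu=O(2^i)$ and $k\ge\varepsilon2^{i-1}$, so the phase costs $H\mathcal E/\varepsilon$. There are $O(\log H)$ phases. □

On a fixed graph, running phases with $k=N,N/2,\dots,1$ finds a maximum matching in time $H\mathcal E$. This recovers the static bound of [13] from its circulation oracle alone.

## 8 Upper degree bounds

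**Corollary 8.1.** *Fix an integer $b_v\ge0$ at every vertex and a target $\tau$. Under insertions of unit edges, the first prefix containing a subgraph with $\tau$ edges and all degrees at most $b_v$ can be detected deterministically, with a witness, in total time $H\mathcal E$.*

For an integral target $\tau=\frac12\sum_vb_v$, this detects the first subgraph with prescribed degrees.

*Proof.* We adapt Tutte's reduction [16], made sparse by permutation networks as in [13, Section 6], so that it needs only insertions. Ignore edges at vertices with $b_v=0$. Each other edge end is a *port*.

Each of the first $b_v$ ports at $v$ receives a new *slot* and an arc from that slot. Group the later ports in batches of $b_v$. When a batch starts, build a Beneš network [1] from all $b_v$ slots to its future ports. This acyclic network links any equally large sets of inputs and outputs by vertex-disjoint paths. Its size $O(b_v\log(b_v+2))$ is charged to the preceding $b_v$ ports.

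Any set of at most $b_v$ ports can now be linked to distinct slots. The first ports use their own slots, and the batches divide the unused slots among themselves.

Represent a slot by one vertex. Represent each network position by an edge with an entry end and an exit end, and each original edge by an edge joining its two ports. Call these the *base edges*. Represent every arc by an edge from a slot or exit to an entry or port.

The base edges form a matching that exposes only slots. An augmenting path follows arcs from a slot to a port, crosses one original edge, and follows arcs backward to another slot. Vertex-disjoint augmenting paths therefore select exactly the subgraphs that obey the degree bounds. The maximum matching size is the number of base edges plus the maximum subgraph size.

Allocate $O(H\log H)$ slots and base edges in advance, rebuilding when the size budget doubles. Between rebuilds, the offset is fixed and all changes are edge insertions. Apply Theorem 1.1 with the target shifted by this offset. The symmetric difference with the base edges gives the subgraph. □
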